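# The Smallest Risk Valid $\ell_1$ Penalty in Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee and Barron bounded the Bhattacharyya risk of the $\ell_1$ penalized estimator of a $p\times p$ inverse covariance matrix by its redundancy. They used a multiplier of order $\sqrt{\log p/n}$ and a margin assumption on the truth. We prove that the larger Kullback risk obeys this bound for every covariance matrix, with no additive constant and with a smaller multiplier. We determine the smallest such multiplier, up to a factor $1+o(1)$, throughout the range $\log p=o(n)$. Its order is $\sqrt{\log(1+p^2/n)/n}$, and the resulting rate is minimax over an $\ell_1$ ball.

## I. Introduction

In the theory of minimum description length, the risk of a penalized likelihood estimator is controlled by the excess length of an associated code [1], [2]. A larger penalty makes such a bound easier to prove, but it also makes the bound weaker. This paper asks how small the $\ell_1$ penalty can be in a Gaussian graphical model.

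Let $Z=(x_1,\dots,x_n)$ be i.i.d. $N(0,\Sigma)$ in $\mathbb R^p$, with $\theta^\star=\Sigma^{-1}$ and $\max_i\Sigma_{ii}\le\sigma^2$. Write $S=\frac1n\sum_k x_kx_k^T$ and $\|\theta\|_1=\sum_{i,j}|\theta_{ij}|$. For $\lambda>0$ the estimator is
$$\hat\theta=\operatorname*{argmin}_{\theta\succ0}\Big[-\frac1n\log P_\theta(Z)+\lambda\|\theta\|_1\Big].$$
With $D$ the single sample Kullback divergence, define
$$\mathrm{Risk}=\mathbb E D(\theta^\star\|\hat\theta),\qquad \mathrm{Red}=\mathbb E\min_{\theta\succ 0}\Big[\frac1n\log\frac{P_{\theta^\star}(Z)}{P_\theta(Z)}+\lambda\|\theta\|_1\Big].$$
We seek the chain from risk through redundancy to resolvability,
$$\mathrm{Risk}\le\mathrm{Red}\le\min_{\theta\succ0}\big[D(\theta^\star\|\theta)+\lambda\|\theta\|_1\big].\tag{1}$$
The second inequality always holds. We call $\lambda$ *risk valid* at $\Sigma$ when the first does.

Chatterjee and Barron [3, Theorem II.1] give a version of (1) with the smaller Bhattacharyya divergence on the left and an extra $2\log2/n$ on the right. For unit variances they require $\lambda\ge2\sqrt{\log(4p^2)/n}$. They also assume that $\theta^\star$ stays positive definite under every entrywise perturbation of size $\delta_0=\sqrt{2\log(4p^2)/n}$.

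Zhuang and Lederer [4] later proved $D(\theta^\star\|\hat\theta)\le2\lambda\|\theta^\star\|_1$ without assumptions on $\theta^\star$. Their bound holds on the event that $\lambda$ exceeds the noise level $\frac12\max_{ij}|S_{ij}-\Sigma_{ij}|$, which is about $\sqrt{\log p/n}$ at $\Sigma=I$ for large $p$. The sparsity bounds of [5], [6], [7] also work above this level and need structural conditions. Smaller penalties are used in [8] for columnwise estimation under sparsity. In linear regression, rates with a reduced logarithm like ours are known up to constants [9].

Our answer is as follows. Let $\psi(t)=\mathbb E(|\xi|-t)_+^2$ for a standard normal $\xi$. Since $\psi$ decreases, the equation $t=\gamma\psi(t)$ has a unique positive root $t(\gamma)$. Put
$$\gamma=\frac{p+1}{\sqrt n},\qquad \lambda_{n,p}=\frac{t(\gamma)}{2\sqrt n}.\tag{2}$$
When $\log(2p)/n$ is small, every $\lambda\ge(1+\epsilon)\sigma^2\lambda_{n,p}$ is risk valid at every $\Sigma$ (Theorem III.1). No $\lambda\le(1-\epsilon)\sigma^2\lambda_{n,p}$ is risk valid at $\sigma^2I$ (Theorem IV.1). Theorem II.1 gives explicit levels for all $n$ and $p$, and Theorem IV.2 gives the minimax lower bound.

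**Remark I.1.** We have $\psi(0)=1$ and $\log\psi(t)\sim-t^2/2$ as $t\to\infty$. Hence
$$\lambda_{n,p}\sim\frac{p+1}{2n}\quad(\gamma\to0),\qquad \lambda_{n,p}\sim\sqrt{\frac{\log(p/\sqrt n)}{2n}}\quad(\gamma\to\infty),$$
and $\lambda_{n,p}$ is always of order $\sqrt{\log(1+p^2/n)/n}$. This lies below the noise level, so entrywise domination of $S-\Sigma$ cannot prove the result.

**Remark I.2.** We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The Euclidean, operator, Frobenius and largest entry norms are $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$. Constants $c,C>0$ may change from line to line. We use the fact that, for $p\le n$, the singular values of an $n\times p$ standard normal matrix lie within $\sqrt p+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ [10].

## II. Validity of the $\ell_1$ Penalty at Every Sample Size

### A. Gaussian graphical models

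Dividing the data by $\sigma$ and $\lambda$ by $\sigma^2$ changes neither Risk nor Red, so we take $\sigma=1$ in all derivations. Put
$$\rho=2\lambda,\qquad N=S-\Sigma,\qquad \Lambda=\rho\|\hat\theta\|_1,\qquad \Omega=-\mathbb E\langle N,\hat\theta\rangle .$$
The estimator minimizes $\langle S,\theta\rangle-\log\det\theta+\rho\|\theta\|_1$. For any $S\succeq0$ this function is strictly convex and at least $\rho\operatorname{tr}\theta-\log\det\theta$. It therefore has a unique minimizer, characterized by
$$\hat\theta^{-1}=S+\rho U,\qquad \|U\|_\infty\le1,\qquad\langle U,\hat\theta\rangle=\|\hat\theta\|_1.\tag{3}$$
In particular $U_{ii}=1$ and $\hat\theta_{ii}\ge1/(S_{ii}+\rho)$. Pairing (3) with $\hat\theta$, and using Jensen's inequality for the last claim, we get
$$\langle S,\hat\theta\rangle+\Lambda=p,\qquad\|\hat\theta\|_1\le\frac p\rho,\qquad \mathbb E\|\hat\theta\|_1\ge\mathbb E\operatorname{tr}\hat\theta\ge\frac p{1+\rho}.\tag{4}$$
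The log determinants in Risk and Red are integrable and cancel, which leaves
$$2(\mathrm{Risk}-\mathrm{Red})=\Omega-\mathbb E\Lambda=\mathbb E\langle\Sigma,\hat\theta\rangle-p.\tag{5}$$

Two deterministic facts will be needed. For $\theta\succeq0$ and symmetric $V$, expanding $\operatorname{tr}(\theta V\theta V)$ entrywise gives
$$\|\theta^{1/2}V\theta^{1/2}\|_F\le\|V\|_\infty\|\theta\|_1.\tag{6}$$
Next let $\theta,\theta'$ be the minimizers for inputs $S,S'$, and set
$$J(\theta,\theta')=\langle\theta-\theta',\theta'^{-1}-\theta^{-1}\rangle=\|\theta^{-1/2}(\theta-\theta')\theta'^{-1/2}\|_F^2.$$
Then
$$J(\theta,\theta')\le\langle S'-S,\theta-\theta'\rangle\le\|\theta^{1/2}(S-S')\theta'^{1/2}\|_F^2.\tag{7}$$
The first inequality follows from (3) and $\langle U-U',\theta-\theta'\rangle\ge0$. The second follows from the first and Cauchy–Schwarz. Consequently $\|\theta-\theta'\|_F\le\|\theta\|\|\theta'\|\|S-S'\|_F$, so by (4) the estimator is a bounded Lipschitz function of $S$.

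### B. Three explicit levels

If $\rho\ge1$, then $\langle\Sigma,\hat\theta\rangle\le\|\hat\theta\|_1\le p$, and (5) gives validity.

Now let $n>p+1$. We use Gaussian integration by parts, as in the Stein–Haff identity [11]. Since $S$ has a density, $\hat\theta$ is almost surely differentiable at $S$. By (7), its derivative $\dot\theta[H]$ in a direction $H$ satisfies $-\langle H,\dot\theta[H]\rangle\le\|\hat\theta^{1/2}H\hat\theta^{1/2}\|_F^2$.

Let $s_a$ be the columns of $\Sigma^{1/2}$ and $H_{ak}=s_ax_k^T+x_ks_a^T$. Moving $x_k$ along $s_a$ moves $S$ along $H_{ak}/n$, so
$$\mathbb E\,x_k^T\hat\theta x_k=\mathbb E\langle\Sigma,\hat\theta\rangle+\frac1{2n}\sum_a\mathbb E\langle H_{ak},\dot\theta[H_{ak}]\rangle.$$
Averaging over $k$,
$$\Omega\le\frac1{2n^2}\sum_{a,k}\mathbb E\|\hat\theta^{1/2}H_{ak}\hat\theta^{1/2}\|_F^2=\frac1n\mathbb E\big[\langle\Sigma,\hat\theta\rangle\langle S,\hat\theta\rangle+\operatorname{tr}(\Sigma\hat\theta S\hat\theta)\big].$$
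Here $\langle S,\hat\theta\rangle=p-\Lambda$, while (3) and (6) give $\hat\theta^{1/2}S\hat\theta^{1/2}\preceq(1+\Lambda)I$. The two occurrences of $\Lambda$ cancel, and
$$\Omega\le\frac{p+1}n\,\mathbb E\langle\Sigma,\hat\theta\rangle=\frac{p+1}n(p-\mathbb E\Lambda+\Omega).$$
By (4), $\mathbb E\Lambda\ge\rho p/(1+\rho)$. Therefore
$$\Omega\le\frac{\kappa p}{1+\rho},\qquad\kappa=\frac{p+1}{n-p-1},\tag{8}$$
and every $\rho\ge\kappa$ is valid.

For the third level, note that a product of two coordinates of $x_k$ has the law of $\alpha_1\xi_1^2+\alpha_2\xi_2^2$, where $|\alpha_1|+|\alpha_2|\le1$ and the $\xi_i$ are independent standard normals. Since $\log\mathbb Ee^{s(\xi^2-1)}\le2s^2$ for $|s|\le1/4$, we have for $0<x\le1$
$$\mathbb P(\|N\|_\infty>x)\le\mathbb E\,e^{(nx/4)(\|N\|_\infty-x)}\le2p^2e^{-nx^2/8}.\tag{9}$$
Suppose $\rho\ge4\sqrt{\log(4p^2)/n}$ and neither earlier case applies. Then $n\rho<(p+1)(1+\rho)\le4p$, so $4p\rho>n\rho^2>1$. Using $y\le e^y-1$, (4), and (9) at $x=\rho$,
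$$\frac{n\rho}4(\Omega-\mathbb E\Lambda)\le\mathbb E\Big[\big(e^{(n\rho/4)(\|N\|_\infty-\rho)}-1\big)\|\hat\theta\|_1\Big]\le\frac1{8p\rho}-\frac p2\le0.$$
We have proved the following, where division by zero is read as $+\infty$.

**Theorem II.1.** *For all $n,p\ge1$ and all $\Sigma\succ0$ with $\max_i\Sigma_{ii}\le\sigma^2$, the bounds (1) hold whenever*
$$\lambda\ge\sigma^2\min\Big\{\frac12,\ \frac{p+1}{2(n-p-1)_+},\ 2\sqrt{\frac{\log(4p^2)}n}\Big\}.$$

**Remark II.1.** For unit variances, the third term already implies the theorem of [3] without its margin assumption. That assumption restricts the dimension. Some sign vector $s$ has $s^T\Sigma s\ge p$, and $\theta^\star-\delta_0ss^T\succ0$ then forces $2p^2\log(4p^2)<n$. In that range the second term is smaller than the third by a factor of order $p/\sqrt{n\log 2p}$.

## III. Validity of the $\ell_1$ Penalty down to the Critical Level

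Fix $\epsilon\in(0,1)$. Consider a sequence of problems with $n\to\infty$, $\log p=o(n)$, $\gamma\to\gamma_0\in[0,\infty]$ and $\rho\ge(1+\epsilon)t(\gamma)/\sqrt n$. We show that validity cannot fail along the whole sequence.

If $\gamma_0=0$, then $t(\gamma)/\sqrt n\sim\kappa$ and (8) suffices. The other two cases need separate arguments.

### A. Dimension much larger than $\sqrt n$

Let $\gamma_0=\infty$ and $r=\sqrt{2\log\gamma/n}$. We may assume $(1+\epsilon/2)r\le\rho<1$. Write $|u|_\Sigma=|\Sigma^{1/2}u|$, so that $|u|_\Sigma\le\|u\|_1$. Call an event *likely* if its probability is at least $1-Cp^{-8}$.

*Splitting the noise in one direction.* There is a deterministic sequence $\eta\to0$ with the following property. For any fixed $u$ with $|u|_\Sigma\le1$, we can write
$$Nu=y+\Sigma^{1/2}w,\qquad\mathbb Ew=0,\qquad\mathbb E|w|^2\le\frac{p+1}n,\tag{10}$$
and it is likely that
$$\|y\|_\infty\le(1+\eta)r,\qquad|w|^2\le\eta r.\tag{11}$$

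To see this, scale so that $a=\Sigma^{1/2}u$ is a unit vector. Write the data matrix as $Y\Sigma^{1/2}$ with $Y$ standard normal, and let $\chi=|Ya|^2/n$. Conditioning on $Ya$ shows that
$$Nu=\Sigma^{1/2}\big[(\chi-1)a+\sqrt{\chi/n}\;g\big],$$
where $g$ is standard normal on $a^\perp$ and independent of $\chi$. Let $\Pi$ be the Euclidean projection onto the symmetric convex set
$$K=\{z\in a^\perp:\|\Sigma^{1/2}z\|_\infty\le\sqrt{2\log\gamma}\},$$
and set
$$y=\sqrt{\chi/n}\;\Sigma^{1/2}\Pi g,\qquad w=(\chi-1)a+\sqrt{\chi/n}\,(g-\Pi g).$$
Since $\Pi$ is odd and $|g-\Pi g|\le|g|$, (10) holds.

We bound the distance to $K$ by a device familiar from discrepancy theory [12]. Šidák's inequality [13] says that the probability of a symmetric box under a centered Gaussian law is at least the product of the marginal probabilities. Thus
$$\mathbb P(g\in K)\ge(1-1/\gamma)^p\ge e^{-2\sqrt n}.$$
Also $\mathbb E\exp(|g-\Pi g|^2/4)\le1/\mathbb P(g\in K)$ by [14]. Together with the chi-square tail bound, this makes it likely that
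$$(\chi-1)^2\le \frac{C\log p}n,\qquad|w|^2\le\frac{C(\sqrt n+\log p)}n.$$
The last bound is $o(r)$, because $\log p\le nr^2/2+\log n$, $r\to0$ and $r\sqrt n\to\infty$. This proves (11).

It follows that for each fixed $u$ it is likely that
$$|\Delta^TNu|\le\|u\|_1\big(\rho\|\Delta\|_1+\sqrt\rho\,|\Delta|_\Sigma\big)\quad\text{for all }\Delta\in\mathbb R^p.\tag{12}$$
It is also likely that
$$|\Delta^TN\Delta|\le\tfrac14|\Delta|_\Sigma^2+C\rho\|\Delta\|_1^2\quad\text{for all }\Delta\in\mathbb R^p.\tag{13}$$
For $p\le n^{3/4}$ this is the singular value bound. For larger $p$ we have $\log p\le3\log\gamma$, so (9) makes $\|N\|_\infty\le C\rho$ likely.

*Stability of one column.* As in [15], we read (3) one column at a time. Let primes refer to an independent copy of the sample. Fix $j$ and put
$$v=\hat\theta e_j,\quad v'=\hat\theta'e_j,\quad\Delta=v-v',\quad\ell=\|v\|_1+\|v'\|_1.$$
By (3), $Sv=e_j-\rho Uv$, so $\|Sv-S'v'\|_\infty\le\rho\ell$. We use the identity
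$$\Sigma\Delta=(Sv-S'v')-(N+N')\Delta-Nv'+N'v.$$
In each of the last two terms the noise is independent of the vector it multiplies, so (12) applies conditionally. Pairing the identity with $\Delta$ and using (13), it is likely that
$$|\Delta|_\Sigma^2\le\tfrac12|\Delta|_\Sigma^2+C\rho\ell^2+\sqrt\rho\,\ell\,|\Delta|_\Sigma,$$
and hence that
$$|\Delta|_\Sigma\le C\sqrt\rho\,\ell.\tag{14}$$

*Summing over columns.* Apply (10) with $u=e_j$. Since $w$ is centered and independent of $v'$, the expectation of $v^TNe_j$ equals that of
$$v^TNe_j-v'^T\Sigma^{1/2}w=v^Ty+\Delta^T\Sigma^{1/2}w.$$
By (11) and (14), on a likely event this variable has absolute value at most $(1+\eta)r\|v\|_1+C\sqrt\eta\,\rho\ell$.

It is always bounded by $(p/\rho)(\|N\|_\infty+|w|)$, whose $L^2$ norm is $O(p^2)$ because $\rho\ge n^{-1/2}$. The exceptional event therefore contributes $O(p^{-2})=o(\rho)$. Summing over $j$ and using $\mathbb E\|\hat\theta\|_1\ge p/2$,
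$$\Omega\le\big((1+\eta)r+C\sqrt\eta\,\rho\big)\mathbb E\|\hat\theta\|_1+o(\rho p)\le\Big(\frac1{1+\epsilon/2}+o(1)\Big)\mathbb E\Lambda.$$
By (5), validity holds for large $n$.

### B. A bound for the Gaussian lasso

The remaining case will be reduced to a quadratic problem, which we treat first. Let $\mathcal D$ be a subspace of a Euclidean space. Let $v_1,\dots,v_m$ be unit vectors forming a basis of $\mathcal D^\perp$, not necessarily orthogonal. For $t_k>0$ and $d\in\mathcal D$, define
$$\pi\Big(d+\sum_k\beta_kv_k\Big)=\sum_kt_k|\beta_k|,\qquad\operatorname{prox}_\pi(x)=\operatorname*{argmin}_y\big[\tfrac12|x-y|^2+\pi(y)\big].$$
We claim that for a standard normal vector $\xi$, any fixed $\mu$, and $y=\operatorname{prox}_\pi(\mu+\xi)$,
$$\mathbb E\big[\langle\xi,y\rangle-\pi(y)\big]\le\dim\mathcal D+\sum_k\psi(t_k).\tag{15}$$

The $\mathcal D$ component of $y$ is that of $\mu+\xi$, and it contributes $\dim\mathcal D$. For the $k$th term write $t=t_k$ and $\xi=zv_k+\xi^\perp$, and condition on $\xi^\perp$. A similar conditioning for one lasso coefficient appears in [16]. Let
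$$F(x)=\min_{y':\,\beta_k(y')=0}\big[\tfrac12|\mu+\xi^\perp+xv_k-y'|^2+\pi(y')\big].$$
This is a Moreau envelope restricted to a line, so $F$ is convex and $F'$ is $1$-Lipschitz. It grows quadratically because the $v_i$ are linearly independent. Hence there are $a,b$ with $F'(a)=t$ and $F'(-b)=-t$, and necessarily $a+b\ge2t$.

The coefficient $\beta_k$ of $y$ is the unique minimizer of $F(z-\beta)+t|\beta|$. The first order condition gives $\beta_k=(z-a)_+-(-z-b)_+$. Thus
$$\mathbb E\big[z\beta_k-t|\beta_k|\ \big|\ \xi^\perp\big]=h(a)+h(b),\qquad h(a)=\mathbb E\,(z-t)(z-a)_+.$$
With $\varphi$ and $\bar\Phi$ the normal density and tail,
$$h'(a)=t\bar\Phi(a)-\varphi(a),\qquad h''(a)=(a-t)\varphi(a).$$
So $h$ decreases on $[t,\infty)$, and $h(a)+h(b)\le2h(t)$ if $a,b\ge t$.

Otherwise, say $b=t-x$ with $x>0$. Then $a\ge t+x$, so $h(a)+h(b)\le h(t+x)+h(t-x)$. This function of $x$ has derivative zero at $0$ and second derivative $x[\varphi(t+x)-\varphi(t-x)]\le0$, so it too is at most $2h(t)$. Since $2h(t)=\psi(t)$, (15) follows.

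### C. Dimension comparable to $\sqrt n$

Let $0<\gamma_0<\infty$, and suppose that $\Omega>\mathbb E\Lambda$ along the sequence. Constants may now depend on $\gamma_0$. By (8), $\rho<\kappa$ and $\mathbb E\Lambda\le\kappa p\le C$. Pass to a subsequence on which $\sqrt n\rho\to t$, where $t(\gamma_0)<t<\infty$. We will show that
$$\Omega-\rho\,\mathbb E\sum_{i\ne j}|\hat\theta_{ij}|\le\gamma_0^2\psi(t)+o(1).\tag{16}$$
By (4), the diagonal part of $\mathbb E\Lambda$ is at least $\gamma_0t-o(1)$. Since $t>\gamma_0\psi(t)$, (16) contradicts $\Omega>\mathbb E\Lambda$.

*A change of coordinates.* Let $W=\Sigma^{-1/2}N\Sigma^{-1/2}$, and let $\mathcal C$ be the set of symmetric $V$ with $\|V\|\le5\sqrt{p/n}$. Then $\mathbb P(W\notin\mathcal C)\le2e^{-p/2}$, and $\|V\|_F\le C$ on $\mathcal C$.

For $V\in\mathcal C$, let $\theta(V)$ be the minimizer with input $\Sigma^{1/2}(I+V)\Sigma^{1/2}$. By Markov's inequality, there is a fixed $V_0\in\mathcal C$ for which $\theta_0=\theta(V_0)$ satisfies $\rho\|\theta_0\|_1\le C$. By (3), $\max_i(\theta_0^{-1})_{ii}\le1+o(1)$.

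Put $A=\theta_0^{1/2}\Sigma^{1/2}$. From (3) and (6), $\|A(I+V_0)A^T-I\|_F\le C$. Hence $\|A\|\le C$, and then $\|AA^T-I\|_F\le C$. The orthogonal factor $O$ in the polar decomposition of $A$ therefore satisfies $\|A-O\|_F\le C$. So for all $V$,
$$\|AVA^T-OVO^T\|_F\le C\|V\|.\tag{17}$$

Let $Q(V)=\theta_0^{-1/2}\theta(V)\theta_0^{-1/2}$, with eigenvalues $q_i$, and let $J=J(\theta(V),\theta_0)=\sum_i(q_i-1)^2/q_i$. By (7) and Cauchy–Schwarz,
$$J\le\|A(V-V_0)A^T\|\sum_i|q_i-1|\le C\sqrt{p/n}\,\sqrt{J(J+2p)}.$$
Thus $J\le C$, which means that uniformly on $\mathcal C$,
$$C^{-1}I\preceq Q(V)\preceq CI,\qquad\|Q(V)-I\|_F\le C.\tag{18}$$
Writing (7) in these coordinates now shows that $V\mapsto Q(V)$ is $C$-Lipschitz in Frobenius norm. Extend it to all symmetric $V$ by first projecting onto $\mathcal C$. This preserves (18) and the Lipschitz property.

*Gaussian noise.* In Bartlett's decomposition $I+W=LL^T$, the lower triangular matrix $L$ has independent entries, with $L_{ij}\sim N(0,1/n)$ for $i>j$ and $nL_{ii}^2\sim\chi^2_{n-i+1}$. Let $G$ be symmetric with $G_{ij}=L_{ij}$ for $i>j$ and an independent $N(0,2/n)$ diagonal. Then $\sqrt{n/2}\,G$ is standard normal in the space of symmetric matrices, and $\mathbb P(G\in\mathcal C)\to1$ by the usual Wigner norm bound [10].

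Write $L=I+L_0+L_1$ with $L_0$ diagonal and $L_1$ strictly lower triangular. Then
$$W-G=2L_0-\operatorname{diag}G+(L_0+L_1)(L_0+L_1)^T.$$
The mean squared Frobenius norms of $L_0$, $\operatorname{diag}G$ and $L_1L_1^T$ are $O(p/n+p^3/n^2)$, and that of $L_1$ is bounded. So $\|W-G\|_F\to0$ in probability.

*Linearization.* Write $Q=Q(G)$ and $\bar Q=\mathbb EQ$; the latter also satisfies (18). For a unit vector $u$, the variable $u^TQu$ is a $C/\sqrt n$-Lipschitz function of standard normals. Gaussian concentration and a $1/4$-net of at most $9^p$ unit vectors give $\|Q-\bar Q\|=O_P(\sqrt{p/n})$.

Now $Q^{-1}-\bar Q^{-1}=-\bar Q^{-1}(Q-\bar Q)Q^{-1}$, and both inverses are within $C$ of $I$ in Frobenius norm. Therefore, in probability,
$$\|Q^{-1}-\bar Q^{-1}+Q-\bar Q\|_F\le C\|Q-\bar Q\|\to0.\tag{19}$$

Define the seminorm $\pi(V)=\rho\sum_{i\ne j}|(\theta_0^{1/2}V\theta_0^{1/2})_{ij}|$. By (6) and duality, $\pi(V)\le C\|V\|_F$. The diagonal part of the penalty is the linear function $\rho\langle\theta_0,Q\rangle$. On the event $G\in\mathcal C$, optimality therefore reads
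$$Q^{-1}-A(I+G)A^T-\rho\theta_0\in\partial\pi(Q).$$
Put $\tilde G=OGO^T$, which has the law of $G$, and $\mu=\bar Q^{-1}+\bar Q-AA^T-\rho\theta_0$. By (17) and (19), $Q=\operatorname{prox}_\pi(\mu-\tilde G+\Xi)$ with $\|\Xi\|_F\to0$ in probability. Proximal maps are nonexpansive, so
$$\tilde Q=\operatorname{prox}_\pi(\mu-\tilde G)\quad\text{satisfies}\quad\|\tilde Q-Q(W)\|_F\to0\text{ in probability}.$$

*Passing to expectations.* Comparing with one realization on which $G\in\mathcal C$ and $\|\Xi\|_F\le1$ shows that $\|\operatorname{prox}_\pi(\mu)-I\|_F\le C$. Hence $\|\tilde Q-I\|_F\le C+\|G\|_F$ always. The Frobenius norms of $W$, $G$, $Q(W)-I$ and $\tilde Q-I$ thus have bounded fourth moments, which gives uniform integrability below.

We have $\Omega=-\mathbb E\langle N,\hat\theta-\theta_0\rangle$. On the event $W\in\mathcal C$,
$$\langle N,\hat\theta-\theta_0\rangle=\langle AWA^T,Q(W)-I\rangle,\qquad\rho\sum_{i\ne j}|\hat\theta_{ij}|=\pi(Q(W)).$$
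The complementary event has probability at most $2e^{-p/2}$, and by (4) it contributes $o(1)$. So the left side of (16) equals
$$\mathbb E\big[-\langle\tilde G,\tilde Q\rangle-\pi(\tilde Q)\big]+o(1).\tag{20}$$

*Applying the lasso bound.* Let $a_i=\theta_0^{-1/2}e_i$, so that $|a_i|^2\le1+o(1)$ uniformly. Let $\mathcal D$ be the span of the $a_ia_i^T$. For $i<j$, let $v_{ij}$ be the component of $a_ia_j^T+a_ja_i^T$ orthogonal to $\mathcal D$. These matrices form a basis of $\mathcal D^\perp$, and for $d\in\mathcal D$,
$$\pi\Big(d+\sum_{i<j}\beta_{ij}v_{ij}\Big)=2\rho\sum_{i<j}|\beta_{ij}|.$$
Subtracting a multiple of $a_ia_i^T$ replaces $a_j$ by its component orthogonal to $a_i$. Hence $\|v_{ij}\|_F\le\sqrt2\,|a_i||a_j|$.

After normalizing the $v_{ij}$ and dividing by the noise scale $\sqrt{2/n}$, we are in the setting of (15), with thresholds
$$t_{ij}=\frac{2\rho\sqrt{n/2}}{\|v_{ij}\|_F}\ge t-o(1).$$
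The expectation in (20) is therefore at most $\frac2n\big[p+\binom p2\psi(t-o(1))\big]$, which tends to $\gamma_0^2\psi(t)$. This proves (16).

A sequence of counterexamples to the next theorem, with $\delta\to0$, would have a subsequence falling under one of our three cases. The theorem is therefore proved.

**Theorem III.1.** *For every $\epsilon\in(0,1)$ there is $\delta>0$ with the following property. If $\log(2p)\le\delta n$, then for every $\Sigma\succ0$ with $\max_i\Sigma_{ii}\le\sigma^2$ and every $\lambda\ge(1+\epsilon)\sigma^2\lambda_{n,p}$,*
$$\mathbb ED(\theta^\star\|\hat\theta)\le\mathbb E\min_{\theta\succ0}\Big[\frac1n\log\frac{P_{\theta^\star}(Z)}{P_\theta(Z)}+\lambda\|\theta\|_1\Big].$$

**Remark III.1.** Put $\bar\rho=\min\{1,\sqrt{\log(1+p^2/n)/n}\}$. There is a universal $C_0$ such that (1) holds for all $n$, $p$ and $\Sigma$ whenever $\lambda\ge C_0\sigma^2\bar\rho$. Indeed, take $\epsilon=1/2$ in Theorem III.1. If $\log(2p)>\delta n$, then $\bar\rho$ is bounded away from zero and Theorem II.1 applies instead.

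**Remark III.2.** The number $\delta$ depends only on $\epsilon$, but the proof does not give it explicitly. As in [3], the diagonal of $\theta$ is penalized, and the argument uses this. The equation $t=\gamma\psi(t)$ balances the diagonal penalty $\rho p$ against the overfitting $p(p+1)\psi(t)/n$ that survives thresholding.

## IV. Invalidity of Smaller Penalties

### A. Failure at the identity

Let $\Sigma=I$. We obtain lower bounds from trial perturbations that follow the noise, in the spirit of [17]. Define
$$\Gamma=\sup_R\Big[2\langle R,N\rangle-2\rho\|R\|_1-\frac{\|R\|_F^2}{1-2\|R\|}\Big]\ge0,$$
where $R$ ranges over symmetric matrices with $\|R\|<1/2$. We claim that
$$2(\mathrm{Risk}-\mathrm{Red})\ge\mathbb E\Gamma-\rho p,\qquad2\,\mathrm{Red}\le\rho p-\tfrac12\mathbb E\Gamma.\tag{21}$$
For the second bound, insert $\theta=I-R$ into the definition of Red and use $-x-\log(1-x)\le x^2/(2-2|x|)$.

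For the first, let $J=\operatorname{tr}(\hat\theta+\hat\theta^{-1}-2I)$. By (3), $\mathbb E\operatorname{tr}\hat\theta^{-1}=p+\rho p$, so (5) equals $\mathbb EJ-\rho p$. For $\mu>0$ and $|x|<1/2$,
$$\mu+\mu^{-1}-2-2x(\mu-1)\ge-(1-\sqrt{1-2x})^2\ge-\frac{x^2}{1-2|x|}.$$
Sum this over the eigenvalues $\mu$ of $\hat\theta^{-1}$, taking for $x$ the diagonal entries of $R$ in the same eigenbasis. Since $\langle R,\hat\theta^{-1}-I\rangle\ge\langle R,N\rangle-\rho\|R\|_1$, we obtain $J\ge\Gamma$. This proves (21).

Let $\lambda'_{n,p}=t(\gamma/2)/(2\sqrt n)$. We again consider sequences with $n\to\infty$, $\log p=o(n)$ and $\gamma\to\gamma_0$. Since $\Gamma$ is nonincreasing in $\rho$, it is enough to treat $\lambda=(1-\epsilon)\lambda_{n,p}$ and $\lambda=(1-\epsilon)\lambda'_{n,p}$. Let $X_1,\dots,X_p\in\mathbb R^n$ be the columns of the data matrix.

*The case $\gamma_0<\infty$.* Take $R_{ij}=\operatorname{sign}(N_{ij})(|N_{ij}|-\rho)_+$, so that $\langle R,N\rangle-\rho\|R\|_1=\|R\|_F^2$. The central limit theorem and bounded fourth moments give
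$$\mathbb E\|R\|_F^2\sim\frac{p(p+1)}n\,\psi(\sqrt n\rho).$$
Here the diagonal is negligible if $\gamma_0>0$. If $\gamma_0=0$, then $\sqrt n\rho\to0$ and the diagonal contributes $(2+o(1))p/n$.

Next we show that $\|R\|\to0$ in probability. The diagonal part has mean squared Frobenius norm at most $2p/n$. For the off-diagonal part $R_0$, take distinct $i,j,k$. Given $X_i$ and $X_k$, the pair $S_{ij},S_{jk}$ is centered normal with covariance $S_{ik}/n$. Soft thresholding is odd and $1$-Lipschitz, so the Gaussian covariance identity gives
$$\big|\mathbb E[R_{ij}R_{jk}\mid X_i,X_k]\big|\le|S_{ik}|/n.$$
Each term of $\mathbb E\operatorname{tr}R_0^4$ with four distinct indices is thus at most $n^{-3}$. The other $O(p^3)$ terms are each $O(n^{-2})$. So $\mathbb E\operatorname{tr}R_0^4=O(p^4/n^3+p^3/n^2)\to0$.

Finally, $np^{-2}\|R\|_F^2$ is bounded in $L^2$. It follows that
$$\mathbb E\Gamma\ge(1-o(1))\frac p{\sqrt n}\,\gamma\,\psi(\sqrt n\rho).$$
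By the definition of $t(\cdot)$, this is at least $(2-o(1))p\lambda_{n,p}$ for the first choice of $\lambda$. For the second choice it is at least $(4-o(1))p\lambda'_{n,p}$.

*The case $\gamma_0=\infty$.* Let $r=\sqrt{2\log\gamma/n}$, so that $\rho\le(1-\epsilon/2)r$ eventually. We show that $\mathbb E\Gamma/(pr)\to\infty$. Put $u_i=X_i/|X_i|$, $m=\lfloor p/2\rfloor$ and $\tau=(1-\epsilon/4)r$, and define
$$f(x)=\operatorname{sign}(x)\,1\{\tau\le|x|\le r\},\qquad B_{ij}=f(u_i^Tu_{m+j})\quad(i,j\le m).$$
Let $q=\mathbb EB_{11}^2$ and $d=mq$. The density of $u_1^Tu_2$ is $c_n(1-x^2)^{(n-3)/2}$, with $c_n$ of order $\sqrt n$. Integrating over $[\tau,\tau+n^{-1/2}]$ gives $q\ge\gamma^{-(1-\epsilon/4)^2-o(1)}$. Hence $d\ge\sqrt n\,\gamma^{c}$ for some $c=c(\epsilon)>0$, so $rd\to\infty$ and $d/\log p\to\infty$.

We need $\|B\|=o_P(d)$. Let $T$ be the integral operator with kernel $f(u^Tv)$ on $L^2$ of the uniform law on the sphere. By the Funk–Hecke and Laplace formulas [18], its eigenvalues are $\mathbb E[(fP_k)(u_1^Tu_2)]$, where
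$$P_k(x)=\mathbb E\big(x+\mathrm i\sqrt{1-x^2}\,\omega\big)^k$$
and $\omega$ is one coordinate of a uniform unit vector in $\mathbb R^{n-1}$. The eigenvalue for $k=0$ vanishes since $f$ is odd. For $k\ge1$ we have $|P_k(x)|^2\le x^2+1/(n-1)$. Thus $\|T\|=o(q)$.

By [19, Theorem 5.48], $m\ge2$ i.i.d. random vectors $b_i$ satisfy
$$\mathbb E\Big\|\sum_ib_ib_i^T\Big\|\le2m\,\|\mathbb Eb_1b_1^T\|+C\log m\cdot\mathbb E\max_i|b_i|^2.\tag{22}$$
The bound is dimension free, so it extends to separable Hilbert spaces by finite dimensional projection. Apply it first to the functions $v\mapsto f(u_i^Tv)$, which have squared norm $q$ and second moment operator $T^2$. Their Gram matrix $\mathcal K$ satisfies $\mathbb E\|\mathcal K\|\le2m\|T\|^2+Cq\log m$.

Given $u_1,\dots,u_m$, the columns of $B$ are i.i.d. with second moment matrix $\mathcal K$. Unconditionally, each squared column norm is binomial with mean $d\ge\log m$, so their maximum has mean at most $Cd$. A second use of (22) gives
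$$\mathbb E\|B\|^2\le4m^2\|T\|^2+Cd\log m=o(d^2).$$

Let $H(B)$ be the symmetric $p\times p$ matrix with off-diagonal blocks $B,B^T$ and zeros elsewhere. The entries of $B$ are pairwise independent, so Chebyshev's inequality gives
$$\|H(B)\|_1=\|H(B)\|_F^2=(1+o_P(1))pd.$$
By (9), all $S_{ii}$ tend to $1$ uniformly in probability, so $\langle H(B),N\rangle\ge(1-o_P(1))\tau pd$. For a fixed $M$ take $R=MH(B)/d$. Then $\|R\|\to0$ in probability, and
$$\Gamma\ge(\epsilon/2-o_P(1))Mpr-(1+o_P(1))M^2p/d.$$
Since $rd\to\infty$, $\Gamma\ge0$ and $M$ is arbitrary, $\mathbb E\Gamma/(pr)\to\infty$.

Inserting the two cases into (21) proves the converse to Theorem III.1.

**Theorem IV.1.** *For every $\epsilon\in(0,1)$ there is $\delta>0$ such that, if $\log(2p)\le\delta n$ and $\Sigma=\sigma^2I$, then:*

1. *$\mathrm{Risk}>\mathrm{Red}$ for all $0<\lambda\le(1-\epsilon)\sigma^2\lambda_{n,p}$;*
2. *$\mathrm{Red}\le-\frac\epsilon2\,p\lambda'_{n,p}$ for all $0<\lambda\le(1-\epsilon)\sigma^2\lambda'_{n,p}$.*

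**Remark IV.1.** The second part rules out every nonnegative loss, including the Bhattacharyya divergence. When $p\to\infty$, it does so even if $O(1/n)$ is added to the redundancy. The ratio $\lambda'_{n,p}/\lambda_{n,p}$ lies in $[1/2,1]$ and tends to $1$ as $\gamma\to\infty$. Asymptotically, then, a weaker loss can save at most a factor of two in the penalty, and it saves nothing when $p/\sqrt n\to\infty$.

### B. Other estimators

On the class $\{\max_i\Sigma_{ii}\le1,\ \|\theta^\star\|_1\le3p\}$, Remark III.1 with $\lambda=C_0\bar\rho$ gives $\mathrm{Risk}\le3C_0p\bar\rho$. A standard Fano argument [20] shows that this order is optimal.

Suppose $\theta$ has spectrum in $[1,3]$. If $\theta$ and $\tilde\theta\succ0$ have eigenpairs $(a_i,u_i)$ and $(b_j,v_j)$, then
$$2D(\theta\|\tilde\theta)=\sum_{i,j}(u_i^Tv_j)^2\Big(\frac{b_j}{a_i}-1-\log\frac{b_j}{a_i}\Big).$$
So $D(\theta\|\tilde\theta)\ge c\|\theta-\tilde\theta_3\|_F^2$, where $\tilde\theta_3$ is $\tilde\theta$ with its eigenvalues capped at $3$. Also $D(\theta\|\tilde\theta)\le C\|\theta-\tilde\theta\|_F^2$ when both spectra lie in $[1,3]$.

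Let $m=\lfloor p/2\rfloor$, $k=\min\{m,\lceil1/\bar\rho\rceil\}$, $L=\lfloor m/k\rfloor$ and $s=k^2L\ge km/2$. Let $B$ range over $k\times k$ arrays of $L\times L$ signed permutation matrices. There are $(2^LL!)^{k^2}\ge(2L)^{s/2}$ of these. Recording the position and sign in each row of each block makes $B$ a word of length $s$ over $2L$ letters.

For a small universal $\alpha$, a Hamming ball of radius $\alpha s$ contains at most $(2eL/\alpha)^{\alpha s}\le(2L)^{s/4}$ words. We can therefore select at least $(2L)^{s/4}$ arrays with $\alpha s\le\|B-B'\|_F^2\le4s$ for all distinct pairs.

Take $\theta_B=2I+aH(B)$, where $a^2=c_1\min\{\log(2L)/n,\ k^{-2}\}$ and $c_1\le1$. These matrices belong to the class and have spectrum in $[1,3]$. Their $n$ sample divergences are at most $Cc_1s\log(2L)$. For small $c_1$ and large $p$, Fano's inequality bounds the maximum risk of any estimator below by
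$$ca^2s\ge c\,p\min\{k\log(2L)/n,\ 1/k\}.$$
We always have $1/k\ge\bar\rho/2$. If $k=m$, then $k/n\ge c\bar\rho$ because $\bar\rho\le p/n$. Otherwise $k\ge1/\bar\rho$ and $L\ge\max\{1,cp\bar\rho\}$. Considering $p^2\le n$ and $p^2>n$ separately then gives $\log(2L)\ge c\log(1+p^2/n)\ge cn\bar\rho^2$. In every case the lower bound is at least $cp\bar\rho$.

**Theorem IV.2.** *There is a universal $p_0$ such that, for all $n\ge1$ and $p\ge p_0$, the minimax Kullback risk over $\{\max_i\Sigma_{ii}\le1,\ \|\theta^\star\|_1\le3p\}$ is within universal constant factors of*
$$p\,\min\Big\{1,\sqrt{\frac{\log(1+p^2/n)}n}\Big\}.$$
*The $\ell_1$ penalized estimator with $\lambda=C_0\bar\rho$ attains this order.*

**Remark IV.2.** On this class, the bounds $\lambda\|\theta^\star\|_1$ from [3] and [4] have order $p\sqrt{\log p/n}$. They exceed the minimax risk by an unbounded factor whenever $p\le n^{1/2+o(1)}$.
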